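\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Oad}{\mathcal O_\omega^N}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}

\title[Convergence rates for optimal shapes]{Sharp convergence rates for optimal shapes of 2D heat equations in large time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast optimal designs for the planar heat equation approach those for the Poisson equation as the time horizon $T$ grows, in \v Sver\'ak's class of domains. Tr\'elat, Zhang and Zuazua proved that the optimal values differ by $O(T^{-1/2})$ and that the shapes converge along subsequences, and they asked for a rate for the shapes. We show that the sharp order for the values is $1/T$ and identify the coefficient. For a nonnegative source acting in the connected observation region, and for almost every target, we prove that the stationary optimal shape is unique up to invisible modifications, and we obtain a rate in the complementary Hausdorff distance without any regularity assumption. The rate is $1/\log T$ when the stationary shape is smooth and the source is bounded, and this is sharp. For general data the convergence can be arbitrarily slow.
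\end{abstract}

\maketitle

\section{Introduction and main results}

This paper concerns a shape optimization problem for the planar heat equation, studied by Tr\'elat, Zhang and Zuazua \cite{TZZ} in the class of domains of \v Sver\'ak \cite{S}. Fix nonempty bounded open sets $\omega\subset\D\subset\mathbb R^2$ and an integer $N\geq1$. Write $\Omega^c=\overline\D\setminus\Omega$, and let
$$
\Oad=\{\Omega\text{ open}\mid \omega\subset\Omega\subset\D,\ \Omega^c\text{ has at most $N$ components}\}.
$$
We assume that this class is nonempty. It carries the distance $d_{H^c}(\Omega_1,\Omega_2)=d_H(\Omega_1^c,\Omega_2^c)$, where $d_H$ is the Hausdorff distance. The scalar product and norm of $H^1(\omega)$ are written $\langle\cdot,\cdot\rangle_\omega$ and $\|\cdot\|_\omega$. The data are $y_0,f\in L^2(\D)$ and a target $z\in H^1_0(\D)$. All functions are extended by zero.

\smallskip
\noindent\textbf{Parabolic optimal design problem.} For $T>0$, this is
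$$
(P^T):\qquad J^T=\min_{\Omega\in\Oad}J^T(\Omega),\qquad J^T(\Omega)=\frac1T\int_0^T\|y(t)-z\|_\omega^2\,dt,
$$
where $\partial_ty-\Delta y=f$ in $\Omega$, $y=0$ on $\partial\Omega$, and $y(0)=y_0$ in $\Omega$. Throughout, $\Omega^T$ denotes an arbitrary minimizer.

\smallskip
\noindent\textbf{Associated elliptic optimal design problem.} Let $p_\Omega=R_\Omega f\in H^1_0(\Omega)$ solve $-\Delta p_\Omega=f$ in $\Omega$. The stationary problem is
$$
(P^s):\qquad J^s=\min_{\Omega\in\Oad}J^s(\Omega),\qquad J^s(\Omega)=\|p_\Omega-z\|_\omega^2 .
$$
Its set of minimizers is $\M$, and $\dist(\Omega,\M)$ refers to $d_{H^c}$. The target is called \emph{attainable} if $J^s=0$.

\smallskip
\noindent\textbf{Long-time behavior.} By \cite[Theorem 1.1]{TZZ}, $J^T-J^s=O(T^{-1/2})$ and $\dist(\Omega^T,\M)\to0$ as $T\to+\infty$. We take up two questions, the second of which is raised in \cite[Section 4]{TZZ}.
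\begin{itemize}
\item What is the true size of $J^T-J^s$, and which elements of $\M$ can be limits of $\Omega^T$?
\item How fast does $\dist(\Omega^T,\M)$ tend to zero?
\end{itemize}

For the first one, let $S_\Omega(t)$ be the Dirichlet heat semigroup of $\Omega$, put $w_\Omega(t)=S_\Omega(t)(y_0-p_\Omega)$, and define
$$
Q(\Omega)=\int_0^\infty\|w_\Omega(t)\|_\omega^2\,dt,\qquad
G(\Omega)=2\langle p_\Omega-z,R_\Omega(y_0-p_\Omega)\rangle_\omega+Q(\Omega).
$$

\begin{theorem}\label{t1}
For any data there is $C>0$ such that $|J^T-J^s|\leq C/T$ for all $T>0$, and
\begin{equation}\label{limit}
\lim_{T\to+\infty}T(J^T-J^s)=\min_{\M}G .
\end{equation}
Every closure point of $\Omega^T$ as $T\to+\infty$ belongs to $\M$ and minimizes $G$ over $\M$. If $z$ is attainable and $y_0\neq z$ in $L^2(\omega)$, the limit \eqref{limit} is positive.
\end{theorem}

\begin{corollary}\label{cor}
Every $\Omega^s\in\M$ satisfies $0\leq J^T(\Omega^s)-J^T\leq C/T$. This gap is $o(1/T)$ if and only if $\Omega^s$ minimizes $G$ over $\M$.
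\end{corollary}

The second question is harder, and it is the main subject of the paper. We use the assumption
\begin{equation}\tag{H}\label{H}
\omega\text{ is connected},\qquad f\geq0\text{ in }\D,\qquad f\not\equiv0\text{ in }\omega .
\end{equation}
The costs see neither punctures of $\Omega$ nor components that miss $\omega$. Let therefore $\widehat\Omega$ be the union of $\Omega$ and the isolated points of $\mathbb R^2\setminus\Omega$. The \emph{core} of $\Omega$ is the component of $\widehat\Omega$ containing $\omega$.

Fix $x_0\in\omega$. For a core $U$, let $g$ be the minimum of $1$ and the Green function of $U$ with pole $x_0$, and set
$$
\varrho_U(\tau)=\sup_{x\in U}\dist(x,\{g\geq\tau\}),\qquad 0<\tau\leq1 .
$$
This modulus is nondecreasing and tends to $0$ with $\tau$. If $U$ is a Lipschitz or John domain, then $\varrho_U(\tau)\leq C\tau^\beta$ for some $\beta>0$. Indeed, for small $s$, every point of such a domain is within $s$ of a point joined to $x_0$ by a Harnack chain of $O(\log(1/s))$ discs, and there $g\geq s^C$.

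Following \cite{HSY}, a Borel subset of $H^1_0(\D)$ is \emph{prevalent} if some compactly supported probability measure gives full mass to all its translates. This is a standard meaning of ``almost every'' in infinite dimension. Prevalent sets are dense.

\begin{theorem}\label{t2}
Assume \eqref{H}. There is a prevalent set $\mathcal Z\subset H^1_0(\D)$, containing all attainable targets, such that the following holds for every $z\in\mathcal Z$ and every $y_0\in L^2(\D)$.
\begin{itemize}
\item[(i)] All minimizers of $(P^s)$ have the same core $U$, and $\M$ consists of all admissible designs with core $U$.
\item[(ii)] With $\alpha=1/(14N+43)$, for all large $T$,
$$\dist(\Omega^T,\M)\leq12\,\varrho_U\big((\log T)^{-\alpha}\big).$$
\item[(iii)] If $U$ is of class $C^2$ and $f$ is bounded, there is $C>0$ such that, for all large $T$,
$$\dist(\Omega^T,\M)\leq \frac{C}{\log T}.$$
\end{itemize}
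\end{theorem}

No regularity of $\Omega^T$ is assumed. The next result shows that (iii) is sharp, and that no rate holds in the generality of Theorem~\ref{t1}. We write $B_r=B(0,r)$.

\begin{theorem}\label{t3}
Let $\D=B_2$, $\omega=B_{1/4}$ and $N=1$.
\begin{itemize}
\item[(i)] There are bounded radial data satisfying \eqref{H}, with $z$ attainable and $U=B_1$, and constants $c,C>0$, such that for all large $T$ and every minimizer $\Omega^T$,
\begin{gather*}
\frac c{\log T}\leq\dist(\Omega^T,\M)\leq\frac C{\log T},\\
\frac c{(\log T)^2}\leq\min_\M G-T(J^T-J^s)\leq\frac C{(\log T)^2}.
\end{gather*}
\item[(ii)] Given any function $\varepsilon(T)\to0$, there are $C^\infty$ data, with $f\geq0$, such that $\dist(\Omega^T,\M)\geq\varepsilon(T)$ for all large $T$ and every minimizer $\Omega^T$.
\end{itemize}
\end{theorem}

Long-time limits of time-independent designs were studied for two-phase conductors in \cite{AMP}. The result of \cite{TZZ} was carried over to fluid equations by Simon \cite{Si}, and to a phase-field model by Hinze, Kahle and Simon \cite{HKS}. Both papers bound the difference of the values by $C(T^{-1}+T^{-1/2})$, and their convergence results for the designs are qualitative. Quantitative large-time results for shapes exist when the equation is posed in a fixed domain and the shape is a source \cite{LTZ} or an observation set \cite{MPT}. We know of no earlier rate when the shape is the domain itself.

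Several ideas below come from other settings. Theorem~\ref{t1} is an elementary instance of development by $\Gamma$-convergence \cite{AB}. Generic uniqueness of nearest points goes back to Stechkin \cite{St}, and our construction of $\mathcal Z$ uses the convex function that Asplund \cite{As} attached to a distance function. Logarithmic stability for unknown boundaries is classical under a priori regularity bounds on both boundaries \cite{ABRV,AR}, as is the use of harmonic measure for this purpose in the plane. Here one domain is an arbitrary element of $\Oad$, so it may have thin necks and tiny holes. Finally, oscillating boundaries are the usual source of instability in inverse problems \cite{A,DR}. In Theorem~\ref{t3}(i) they serve as competitors, and yield a lower bound for the actual minimizers.

Section~\ref{s2} collects the tools. Sections \ref{s3}, \ref{s4} and \ref{s5} prove the three theorems in turn, and Section~\ref{s6} lists some remaining questions.

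\section{Preliminaries}\label{s2}

The letters $c,C$ denote positive constants which may change from line to line. They never depend on $T$ or on the variable design $\Omega$. We identify $\mathbb R^2$ with $\mathbb C$.

\subsection{Compactness and energy estimates}

\begin{theorem}[\cite{S}; see {\cite[Section 2]{TZZ}}]\label{sverak}
The space $(\Oad,d_{H^c})$ is compact. If $\Omega_k\to\Omega$ in this space, then $R_{\Omega_k}v\to R_\Omega v$ in $H^1_0(\D)$ for every $v\in L^2(\D)$.
\end{theorem}

In particular, $J^s(\cdot)$ is continuous and $\M$ is nonempty and compact. Minimizers of $(P^T)$ exist by \cite[Theorem 1.1]{TZZ}. Let $\lambda>0$ be the first Dirichlet eigenvalue of $\D$. The energy identities give, for all open $\Omega\subset\D$ and $t\geq0$,
\begin{equation}\label{energy}
\begin{gathered}
\|R_\Omega v\|_{H^1}\leq C\|v\|_{L^2},\\
\|S_\Omega(t)v\|_{L^2}^2+\int_t^\infty\|S_\Omega(s)v\|_{H^1}^2\,ds\leq Ce^{-2\lambda t}\|v\|_{L^2}^2 .
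\end{gathered}
\end{equation}

\subsection{Designs with a given core}

In this subsection and the next, $\omega$ is connected. If $\Omega\in\Oad$, every component of $\mathbb R^2\setminus\Omega$ meets $\Omega^c$. Hence $\mathbb R^2\setminus\widehat\Omega$ has at most $N$ components, and none is a point. The same is true of the complement of a core $U$. Its components $E_l$ lie at positive distance from each other, and their boundaries are continua whose union is $\partial U$.

Put $d(x)=\dist(x,\partial U)$, and let $\mathcal C(U)$ be the set of admissible designs with core $U$. An admissible $\Omega$ lies in $\mathcal C(U)$ if and only if $\partial U\subset\Omega^c$ and $U\cap\Omega^c$ has at most $N$ points. Thus $\mathcal C(U)$ is closed. Since points have zero capacity, $p_\Omega=p_U$ in $U$ for all $\Omega\in\mathcal C(U)$.

\begin{lemma}\label{topo}
Let $U$ be the core of an admissible design, and let $\eta>0$ be small enough, depending on $U$ and $\D$. Suppose that $\Omega\in\Oad$ satisfies:
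\begin{itemize}
\item[(a)] every component of $\Omega^c$ meeting $U\cap\{d>\eta\}$ has diameter at most $\eta$;
\item[(b)] no disc $B(x,\eta)$ with $x\in\partial U$ is contained in $\Omega$.
\end{itemize}
Then $\dist(\Omega,\mathcal C(U))\leq3\eta$.
\end{lemma}

\begin{proof}
Join one point of each $\partial E_l$ to a nearest point of $\mathbb R^2\setminus\Omega$ by a segment. These segments lie in $\overline\D$ and have length less than $\eta$. Let $X$ be their union with $\Omega^c\cup\partial U$. Then $X$ is compact, has at most $N$ components, and $d_H(X,\Omega^c)\leq\eta$. We modify each component $Y$ of $X$.

If $Y$ meets $U\cap\{d>2\eta\}$, then by (a) it is a component of $\Omega^c$ contained in $U$, of diameter at most $\eta$. Replace it by one of its points. The set $U\cap\partial\D$ is finite, so for small $\eta$ its points lie in distinct components of this type, and we choose them as representatives.

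Otherwise $Y$ lies within $2\eta$ of a single $E_l$. Replace it by $Y\cap E_l$. This set is empty or connected, because $Y$ either misses the continuum $\partial E_l$ or contains it.

The resulting compact set $X'$ has at most $N$ components, contains $\partial\D\cup\partial U$, misses $\omega$, and meets $U$ in a finite set. Moreover $d_H(X,X')\leq2\eta$. So $\overline\D\setminus X'$ is an element of $\mathcal C(U)$ within $3\eta$ of $\Omega$.
\end{proof}

\subsection{Estimates from potential theory}

\begin{lemma}\label{beurling}
Let $v\geq0$ be continuous and superharmonic in $B(x,\ell)$. Let $E$ be a continuum, not a point, with $v\geq1$ on $E\cap B(x,\ell)$. The following bounds hold with absolute constants.
\begin{itemize}
\item[(i)] If $E$ joins $x$ to $\partial B(x,\ell)$, then $v(y)\geq1-C(|y-x|/\ell)^{1/2}$.
\item[(ii)] If $E\subset B(x,\ell/2)$, then $v\geq c/\log(2\ell/\diam E)$ in $B(x,\ell/2)$.
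\end{itemize}
\end{lemma}

Part (i) is Beurling's estimate \cite[Chapter III]{GM}. In case (ii), it gives $v\geq1/2$ on a disc of radius $c\diam E$ centered on $E$, and the conclusion follows by comparison with the Green function of $B(x,\ell)$.

Let now $f\geq0$, and let $\mathcal B$ be a disc containing the $2$-neighborhood of $\overline\D$. Then $p_{\mathcal B}\in H^2(\mathcal B)\subset C^{1/2}(\overline{\mathcal B})$. Let $\Omega$ be an admissible design or a core. Each boundary point of $\widehat\Omega$ lies on a nontrivial continuum of the complement, so it is regular. Therefore $p_\Omega$ is continuous on $\mathbb R^2$, vanishes off $\widehat\Omega$, and satisfies
$$
0\leq p_\Omega\leq p_{\mathcal B},\qquad -\Delta p_\Omega=f\ \text{ in }\widehat\Omega,\qquad -\Delta p_\Omega\leq f\ \text{ in }\mathbb R^2 .
$$

\begin{lemma}\label{boundary}
Let $f\geq0$ and let $U$ be a core.
\begin{itemize}
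\item[(i)] We have $p_U\leq Cd^{1/4}$.
\item[(ii)] Let $U$ be of class $C^2$, let $f$ be bounded, and fix $\kappa>0$. Let $\Omega\in\Oad$ and $0<s\leq1$. Suppose that each disc $B(x,s)$ with $x\in\partial U$ contains a continuum of diameter at least $\kappa s$ on which $p_\Omega\leq\varepsilon$. Then $p_\Omega\leq C(\varepsilon+s+d)$ everywhere, with $C$ independent of $s$ and $\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x\in U$ with $d(x)$ small, let $x'$ be a nearest point of $\partial U$, and put $\ell=d(x)^{1/2}$. The function $v=p_{\mathcal B}-p_U$ is nonnegative and superharmonic in $\mathcal B$. It is at least $p_{\mathcal B}(x)-C\ell^{1/2}$ on a continuum of $\mathbb R^2\setminus U$ joining $x'$ to $\partial B(x',\ell)$. Lemma~\ref{beurling}(i) gives $p_U(x)\leq C\ell^{1/2}+C(d(x)/\ell)^{1/2}$.

(ii) Let $M=\max_{\partial U}p_\Omega$ be attained at $x$. The function $R_{\mathcal B\setminus\partial U}f$ is Lipschitz, so the maximum principle gives $p_\Omega\leq M+C'd$. Hence
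$$
v=M+(2C'+\|f\|_\infty)s-p_\Omega-\tfrac14\|f\|_\infty|\cdot-x|^2
$$
is nonnegative and superharmonic in $B(x,2s)$. It is at least $M-\varepsilon$ on the given continuum. By Lemma~\ref{beurling}(ii), $c(M-\varepsilon)\leq v(x)\leq Cs$.
\end{proof}

\subsection{Propagation of smallness past small holes}

The next lemma is a version of the two-constants theorem in which $N$ small holes, placed anywhere, affect only the constants.

\begin{lemma}\label{small}
Let $0<r_0\leq1/2$. There are $C_0\geq1$ and $c_0>0$, depending only on $N$ and $r_0$, with the following property. Let $r_0\leq|\xi|\leq1$, $M\geq0$, $r>0$ and $n\geq1/r$. Let $E$ be a union of at most $N$ compact sets of diameter at most $r$, disjoint from $B_{r_0}$. Suppose that $v$ is harmonic in $B_{|\xi|}\setminus E$ and
$$
|v(\zeta)|\leq M+|\zeta-\xi|\ \text{ in }B_{|\xi|}\setminus E,\qquad |v|\leq e^{-n}\ \text{ in }B_{r_0}.
$$
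Then there is $|\theta|\leq r_0/4$ such that, for $C_0r\leq t\leq1$, the point $\zeta(t)=\xi(1-te^{i\theta})$ is not in $E$ and
$$
|v(\zeta(t))|\leq C_0(M+t)e^{-c_0nt}.
$$
\end{lemma}

Note that $1-|\zeta(t)|\geq t/4$, because $1-|1-te^{i\theta}|^2=t(2\cos\theta-t)\geq t/2$.

\begin{proof}
A rotation and a dilation, which multiplies $r$ by at most $1/r_0$, reduce the proof to $\xi=1$. We may assume $M\geq r$ and $r\leq1/C_0$. Let $\beta\in(0,1/4)$ be a constant to be chosen, and take $C_0\geq8(2N+3)/\beta$.

Pick a point $a_i$ in each of the sets forming $E$. Comparing lengths, we find
$$
R\in[1-(2N+3)r/\beta,\,1-r]\quad\text{with}\quad \big||a_i|-R\big|\geq r/\beta\ \text{ for all }i .
$$
Discard the $a_i$ lying outside $B_R$. Put $\delta(\zeta)=R-|\zeta|$ and
$$
D_i=\overline B(a_i,2\beta\delta(a_i)),\qquad V=B_R\setminus\Big(\overline B_{r_0/2}\cup\bigcup_iD_i\Big).
$$
For $\zeta\in\overline V$, the function $v$ is harmonic in $B(\zeta,r)$. Hence $r|\nabla v(\zeta)|\leq C(M+|\zeta-1|)\leq C|1+M-\zeta|$. For a small $c$, the holomorphic function
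$$
H(\zeta)=cr\,\frac{\partial_1v-i\partial_2v}{1+M-\zeta}
$$
thus satisfies $|H|\leq1$ on $\overline V$ and $|H|\leq e^{-n}$ on $\overline B_{r_0/2}$.

The Green function of $B_R$ is
$$
\Gamma(\zeta,a)=\frac12\log\Big(1+\frac{(R^2-|\zeta|^2)(R^2-|a|^2)}{R^2|\zeta-a|^2}\Big)\leq\frac{2\delta(\zeta)\delta(a)}{|\zeta-a|^2}.
$$
Consider the function, harmonic in $V$,
$$
b(\zeta)=\Gamma(\zeta,0)-\frac4{r_0\log(1/(2\beta))}\sum_i\delta(a_i)\Gamma(\zeta,a_i).
$$
On $\partial D_i\cap\overline V$ we have $\Gamma(\cdot,a_i)\geq\log(1/(2\beta))$ and $\Gamma(\cdot,0)\leq4\delta(a_i)/r_0$, so $b\leq0$. Also $b=0$ on $\partial B_R$, and $b\leq\log(2/r_0)$ on $\partial B_{r_0/2}$. The maximum principle yields
\begin{equation}\label{two}
\log|H|\leq-nb/\log(2/r_0)\quad\text{in }V .
\end{equation}

Put $\sigma=r_0/(8N)$, and choose $|\theta|\leq r_0/4$ at distance at least $\sigma$ from every $\arg(1-a_i)$. Then $|\zeta(t)-a_i|\geq\delta(a_i)\sin\sigma$. For $C_0r\leq t\leq1$ we obtain
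$$
\delta(\zeta(t))\geq t/8,\qquad \delta(a_i)\Gamma(\zeta(t),a_i)\leq2\delta(\zeta(t))/\sin^2\sigma .
$$
Since $\Gamma(\cdot,0)\geq\delta$, we can fix $\beta=\beta(N,r_0)$ so that these points avoid the discs $D_i$ and $b(\zeta(t))\geq t/16$. By \eqref{two} and the bound on $\overline B_{r_0/2}$, there is $c_0\in(0,1/2]$ with
$$
|\nabla v(\zeta(t))|\leq Cr^{-1}(M+t)e^{-c_0nt},\qquad C_0r\leq t\leq1 .
$$
Integrate from $t$ to $1$ and use $1/n\leq r\leq t$. The end point $\zeta(1)$ lies in $B_{r_0}$, where $|v|\leq e^{-n}\leq2te^{-c_0nt}$. The result follows after enlarging $C_0$.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{s3}

\noindent\textbf{Step 1.} We expand the cost. In $\Omega$ the state is $y=p_\Omega+w_\Omega$, and $\int_T^\infty w_\Omega\,dt=R_\Omega w_\Omega(T)$. Expanding the square, and integrating the cross term before estimating it, we get
\begin{multline*}
T\big(J^T(\Omega)-J^s(\Omega)\big)\\
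=G(\Omega)-2\langle p_\Omega-z,R_\Omega w_\Omega(T)\rangle_\omega-\int_T^\infty\|w_\Omega\|_\omega^2\,dt .
\end{multline*}
By \eqref{energy}, for all $\Omega\in\Oad$ and $T>0$,
\begin{equation}\label{expansion}
\big|T\big(J^T(\Omega)-J^s(\Omega)\big)-G(\Omega)\big|\leq Ce^{-\lambda T},\qquad|G(\Omega)|\leq C .
\end{equation}
Here $C$ depends only on $\D$ and on bounds for the norms of the data. Consequently,
\begin{equation}\label{near}
|J^T-J^s|\leq C/T,\qquad J^s(\Omega^T)\leq J^s+C/T .
\end{equation}

\noindent\textbf{Step 2.} We prove that $G$ is lower semicontinuous. For later use we also let the source vary, and write $G_f$. We claim that
\begin{equation}\label{lsc}
\Omega_k\to\Omega,\quad f_k\rightharpoonup f\text{ in }L^2(\D)\quad\Longrightarrow\quad G_f(\Omega)\leq\liminf_kG_{f_k}(\Omega_k).
\end{equation}
Set $R_k=R_{\Omega_k}$. These operators are self-adjoint on $L^2(\D)$, so Theorem~\ref{sverak} and \eqref{energy} give $R_kf_k\rightharpoonup R_\Omega f$ in $H^1_0(\D)$. The energies $\int f_kR_kf_k$ converge by Rellich's theorem, so the convergence is strong. Hence $v_k=y_0-R_kf_k$ converges in $L^2$, and the first term of $G$ passes to the limit.

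The Fourier transform in time of $\mathbf 1_{t>0}S_{\Omega_k}(t)v_k$ is $R_k(I+i\tau R_k)^{-1}v_k$. The operators $(I+i\tau R_k)^{-1}$ are contractions and converge strongly, by the resolvent identity. So the transforms converge in $H^1_0(\D)$, for each $\tau\in\mathbb R$, to the transform of $\mathbf 1_{t>0}w_\Omega$. Plancherel's theorem and Fatou's lemma give \eqref{lsc}.

\smallskip
\noindent\textbf{Step 3.} By Step 2, $G$ attains its minimum on $\M$. Since $J^s(\Omega^T)\geq J^s$, \eqref{expansion} implies
\begin{equation}\label{sandwich}
G(\Omega^T)-Ce^{-\lambda T}\leq T(J^T-J^s)\leq\min_\M G+Ce^{-\lambda T}.
\end{equation}
Suppose that $T_k\to+\infty$ and $\Omega^{T_k}\to\Omega^*$. Then $\Omega^*\in\M$ by \eqref{near}. By \eqref{lsc} and \eqref{sandwich}, $G(\Omega^*)=\min_\M G$ and $T_k(J^{T_k}-J^s)$ tends to this value. Compactness now gives \eqref{limit}.

If $z$ is attainable and $\Omega\in\M$, then $G(\Omega)=Q(\Omega)$ and $w_\Omega(0)=y_0-z$ in $\omega$. As $w_\Omega$ is continuous in $L^2$, $Q(\Omega)>0$ when $y_0\neq z$ in $L^2(\omega)$. This proves Theorem~\ref{t1}. Corollary~\ref{cor} follows from \eqref{expansion}, \eqref{near} and \eqref{limit}. \qed

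\section{Proof of Theorem~\ref{t2}}\label{s4}

Fix $B_*=B(x_0,r_*)$ with $B(x_0,2r_*)\subset\omega$. We first pass from the cost to the state in $B_*$, and then from that state to the shape.

\begin{proposition}\label{generic}
There is a prevalent set $\mathcal Z$, containing all attainable targets, such that for each $z\in\mathcal Z$ there is $C_z$ with
$$
\|p_\Omega-p_{\Omega'}\|_{L^\infty(B_*)}\leq C_z\sqrt\varepsilon
$$
whenever $\varepsilon>0$ and $\Omega,\Omega'\in\Oad$ satisfy $J^s(\Omega),J^s(\Omega')<J^s+\varepsilon$.
\end{proposition}

\begin{proof}
Put $X=(x-x_0)/(2r_*)\in\mathbb C$, and let $(P_j)_{j\geq1}$ be the sequence $1$, $\operatorname{Re}X$, $\operatorname{Im}X$, $\operatorname{Re}X^2,\dots$ The functions $e_j=(1-|X|^2)^+P_j$ are bounded in $H^1_0(\D)$. If $u\in H^1(\omega)$ is harmonic and $u=\sum u_jP_j$ for $|X|<1$, then $\langle u,e_j\rangle_\omega=u_j\int e_jP_j$. Since $\int e_jP_j\geq cj^{-2}$,
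\begin{equation}\label{taylor}
\|u\|_{L^\infty(B_*)}\leq C\sum_jj^22^{-j/2}|\langle u,e_j\rangle_\omega| .
\end{equation}

Let $\kappa_j(z)$ be the supremum of $\varepsilon^{-1/2}\langle p_\Omega-p_{\Omega'},e_j\rangle_\omega$ over all $\varepsilon,\Omega,\Omega'$ as in the statement. The conditions on $\varepsilon,\Omega,\Omega'$ are open in $z$, so $\kappa_j$ is lower semicontinuous. Define the Borel set
$$
\mathcal Z=\{z\mid\sup\nolimits_jj^{-4}\kappa_j(z)<\infty\}.
$$
For $z\in\mathcal Z$, the required estimate follows from \eqref{taylor}. If $z$ is attainable, then $\|p_\Omega-p_{\Omega'}\|_\omega\leq2\sqrt\varepsilon$, so $z\in\mathcal Z$.

To prove prevalence, fix any $z$ and $j$, and consider
$$
\Psi(s)=\max_{\Omega\in\Oad}\big(2\langle p_\Omega,z+se_j\rangle_\omega-\|p_\Omega\|_\omega^2\big),\qquad s\in\mathbb R .
$$
This function is convex and Lipschitz, uniformly in $z$ and $j$. Thus $\nu=\Psi''$ is a positive measure of mass at most $C$. If $\Omega,\Omega'$ are optimal within $\varepsilon$ for the target $z+se_j$, use them as competitors in $\Psi(s+h)$ and $\Psi(s-h)$ respectively. For $h>0$ this gives
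\begin{align*}
2h\langle p_\Omega-p_{\Omega'},e_j\rangle_\omega&\leq2\varepsilon+\Psi(s+h)+\Psi(s-h)-2\Psi(s)\\
&\leq2\varepsilon+h\,\nu([s-h,s+h]).
\end{align*}
Taking $h=\sqrt\varepsilon$, we get $\kappa_j(z+se_j)\leq1+\nu^*(s)$, where $\nu^*$ is the Hardy--Littlewood maximal function. By the weak type inequality, the set of $s$ with $\kappa_j(z+se_j)>1+L$ has length at most $C/L$.

Let $Z=\sum_jj^{-2}\theta_je_j$, with $\theta_j$ independent and uniform on $[-1,1]$. The law of $Z$ has compact support. Conditioning on all variables except $\theta_j$, we find for every $z$ and $m>0$ that
$$
\mathbb P\big(\kappa_j(z+Z)>1+mj^4\big)\leq C/(mj^2).
$$
Sum over $j$ and let $m\to\infty$. It follows that $z+Z\in\mathcal Z$ almost surely.
\end{proof}

\begin{proposition}\label{stability}
Assume \eqref{H}, and let $U$ be the core of an admissible design. For all large $n$, every $\Omega\in\Oad$ with $|p_\Omega-p_U|\leq e^{-n}$ in $B_*$ satisfies
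$$
\dist(\Omega,\mathcal C(U))\leq12\,\varrho_U\big(n^{-1/(14N+42)}\big).
$$
In the \emph{smooth case}, where $U$ is of class $C^2$ and $f$ is bounded, it satisfies $\dist(\Omega,\mathcal C(U))\leq C/n$.
\end{proposition}

\begin{proof}
The aim is to verify conditions (a) and (b) of Lemma~\ref{topo}.

\smallskip
\noindent\textbf{Step 1.} We transfer the problem to the unit disc. There are finitely many injective holomorphic maps $\psi:B_1\to U$ with $\psi(0)=x_0$, called charts, such that
\begin{equation}\label{chart}
\text{each $x\in U$ equals $\psi(\zeta)$ in some chart, with }1-|\zeta|\geq c\,g(x).
\end{equation}

To see this, suppose first that $U$ is of class $C^2$. Each point of $\overline U$ has a neighborhood whose intersection with $U$ lies in a $C^2$ Jordan subdomain of $U$ containing $x_0$: join a small disc or rounded half-disc to $x_0$ by a thin tube. Take a finite subcover and the Riemann maps of these subdomains. By the Kellogg--Warschawski theorem \cite[Chapter 3]{P}, they are bi-Lipschitz on $\overline B_1$. So each $x\in\overline U$ equals some $\psi(\zeta)$ with $1-|\zeta|\geq c\,d(x)$, and \eqref{chart} follows from $g\leq Cd$.

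A general core is finitely connected and has no point as a complementary component. Repeated use of the Riemann mapping theorem maps it conformally onto a bounded domain with analytic boundary. Since $g$ is conformally invariant, \eqref{chart} holds again.

Fix $r_0\leq1/2$ with $\psi(\overline B_{r_0})\subset B_*$ for all charts. Set $F=\mathbb R^2\setminus\widehat\Omega$ and $u=p_U-p_\Omega$. In a chart, put $v=u\circ\psi$ and $P=p_U\circ\psi$. Then $v$ is superharmonic in $B_1$, harmonic off $\psi^{-1}(F)$, and equal to $P$ on $\psi^{-1}(F)$. Also $|v|\leq e^{-n}$ in $B_{r_0}$.

For the general estimate take $M=1+\max p_{\mathcal B}$. For the smooth case take $M=\max_{\partial U}p_\Omega$. With either choice,
\begin{equation}\label{basic}
\begin{gathered}
-M\leq v\leq P,\qquad P(\zeta)\geq c(1-|\zeta|),\\
|P(\zeta)-P(\zeta')|\leq M+C|\zeta-\zeta'| .
\end{gathered}
\end{equation}
The first line follows from the minimum principle, since $p_U>0$ on $\overline B_*$ by \eqref{H}. The second is trivial for the first choice of $M$, and holds for the other because $P$ is then Lipschitz. In particular, $|v(\zeta)|\leq2M+P(\xi)+C|\zeta-\xi|$ for all $\zeta,\xi\in B_1$.

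\smallskip
\noindent\textbf{Step 2.} We show that $F$ enters deep into a chart only through small holes. Let $C_1$ be a large constant, and suppose that $K\geq1$ and $0<\mu\leq1/2$ satisfy
\begin{equation}\label{cond}
M\leq K\mu,\qquad n\mu\geq(C_1K^2)^{N+2}.
\end{equation}
Define the \emph{size} of a component $Y$ of $F$ as $\diam\psi^{-1}(Y)$ if $Y\subset\psi(B_1)$, and as $+\infty$ otherwise. We claim that
\begin{equation}\label{claim}
\text{components of $F$ meeting $\psi(\overline B_{1-\mu})$ have size at most }\mu/4 .
\end{equation}

Put $q=1/(C_1K^2)$ and $\ell_j=q^j\mu/4$. There are at most $N$ sizes, so for some $j\in\{0,\dots,N\}$ none lies in $(\ell_{j+1},\ell_j]$. Let $F^+$ be the union of the components of size greater than $\ell_j$. If \eqref{claim} fails, a point $\xi\in\psi^{-1}(F^+)$ of least modulus satisfies $r_0\leq|\xi|\leq1-\mu$.

Let $m$ be the minimum of $P$ on $\overline B(\xi,\ell_j/2)$, and put $t=C_0\ell_{j+1}$. For large $C_1$ we have $t<\ell_j/2$. By \eqref{basic} and \eqref{cond},
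$$
m\geq c\mu,\qquad M+P(\xi)+t\leq CKm,\qquad n\ell_{j+1}\geq C_1K^2/4 .
$$
The set $\psi^{-1}(F^+)$ contains a continuum joining $\xi$ to $\partial B(\xi,\ell_j/2)$. Applying Lemma~\ref{beurling}(i) to $(v+M)/(m+M)$, we obtain
$$
v\geq m-CKm\,(C_0q)^{1/2}\geq m/2\quad\text{in }\overline B(\xi,t),
$$
if $C_1$ is large. On the other hand, only components of size at most $\ell_{j+1}$ meet $\psi(B_{|\xi|})$. Lemma~\ref{small}, applied to $v/C$ with $r=\ell_{j+1}$, gives a point of $\overline B(\xi,t)$ where
$$
|v|\leq CKm\,e^{-c_0C_1K^2/4}<m/2,
$$
again if $C_1$ is large, independently of $K$. This contradiction proves \eqref{claim}.

We may now use Lemma~\ref{small} with $r=\mu$. For every $\xi$ with $r_0\leq|\xi|\leq1-\mu$, it gives a segment $\zeta(t)=\xi(1-te^{i\theta})$ on which
\begin{equation}\label{ray}
|v(\zeta(t))|\leq C\big(M+P(\xi)+t\big)e^{-c_0nt},\qquad C_0\mu\leq t\leq1 .
\end{equation}

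\noindent\textbf{Step 3.} We treat the smooth case. Let $K$ be a large constant, and put
$$
A=(C_1K^2)^{N+2},\qquad\mu=\max(M/K,\,A/n).
$$
Then \eqref{cond} holds. As $M\leq\max p_{\mathcal B}$, the number $\mu$ is as small as needed once $K$, and then $n$, are large. The constants below do not depend on $K$.

Let $x\in\partial U$. Write $x=\psi(\xi_0)$ with $|\xi_0|=1$, and use \eqref{ray} with $\xi=(1-\mu)\xi_0$. For $C_0\mu\leq s\leq1/2$, the arc $\gamma_s=\psi(\zeta([s,2s]))$ lies in a disc $B(x,C_2s)$ and has diameter at least $cs$. On this arc,
\begin{equation}\label{arc}
cs\leq p_U\leq Cs,\qquad|p_U-p_\Omega|\leq C(M+s)e^{-c_0A}.
\end{equation}
Taking $s=C_0\mu$ and applying Lemma~\ref{boundary}(ii), we get $M\leq C\mu+CMe^{-c_0A}$. For large $K$ this gives $M\leq C_3\mu$. If also $K>C_3$, then $M/K<\mu$, and so
$$
\mu=A/n .
$$

For large $K$, \eqref{arc} now yields $p_\Omega\geq cs$ on $\gamma_s$. If $B(x,2C_2s)\subset\Omega$, then $p_\Omega$ is superharmonic in this disc, and Lemma~\ref{beurling}(ii) gives $cs\leq p_\Omega(x)\leq C_3\mu$. This is impossible when $s$ is a large enough multiple of $\mu$. Hence (b) holds with $\eta=C\mu$. So does (a), by \eqref{claim} and the bi-Lipschitz charts of Step 1. Lemma~\ref{topo} gives $\dist(\Omega,\mathcal C(U))\leq CA/n$.

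\smallskip
\noindent\textbf{Step 4.} We treat a general core. Put
$$
\tau=n^{-1/(14N+42)},\qquad\mu=\tau^7,\qquad K=M/\mu,\qquad\eta=4\varrho_U(\tau).
$$
Since $n=\mu^{-2N-6}$, \eqref{cond} holds for large $n$. By \eqref{chart}, \eqref{basic} and Lemma~\ref{boundary}(i), we have $cg\leq p_U\leq Cd^{1/4}$. In particular $\eta\geq c\tau^4$.

Let $x\in U$ with $d(x)>\eta$. Then $g(x)\geq c\tau$. This is clear if $d(x)\geq d(x_0)/2$, and otherwise it follows from Harnack's inequality in $B(x,d(x))$ and the definition of $\varrho_U$. Use \eqref{chart}, \eqref{claim} and the Cauchy bound $|\psi'(\zeta)|\leq C/(1-|\zeta|)$. They show that a component of $F$ through $x$ has diameter at most $C\mu/\tau=C\tau^6\leq\eta$. This proves (a).

Suppose that $B(x,\eta)\subset\Omega$ for some $x\in\partial U$. Choose $a$ with $g(a)\geq\tau$ and $|a-x|\leq\eta/4$. On the segment from $a$ to a nearest point of $\partial U$, choose $b$ with $d(b)=\tau^5d(a)$. Harnack's inequality gives $g(b)\geq\tau^6/2$.

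For $y\in\{a,b\}$, write $y=\psi(\xi)$ with $1-|\xi|\geq c\tau^6$. For large $n$ we have $y\notin B_*$, so $|\xi|\geq r_0$. Let $\gamma_y=\psi(\zeta([C_0\mu,2C_0\mu]))$ be the arc provided by \eqref{ray}. Koebe's distortion theorems \cite[Chapter 1]{P} and \eqref{ray} give, for large $n$,
$$
\gamma_y\subset B(y,d(y)/2),\qquad\diam\gamma_y\geq c\mu^2,\qquad|u|\leq\tau^2\ \text{ on }\gamma_y .
$$
It follows that $p_\Omega\geq c\tau$ on $\gamma_a$ and $p_\Omega\leq C\tau^{5/4}$ on $\gamma_b$. But both arcs lie in $B(x,\eta/2)$, so Lemma~\ref{beurling}(ii) gives $p_\Omega\geq c\tau/\log(1/\tau)$ on $\gamma_b$. This is a contradiction for large $n$. Thus (b) holds, and Lemma~\ref{topo} ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $z\in\mathcal Z$, and let $U$ be the core of some element of $\M$. Then $\mathcal C(U)\subset\M$. Conversely, if $\Omega\in\M$, Proposition~\ref{generic} gives $p_\Omega=p_U$ in $B_*$. Letting $n\to\infty$ in Proposition~\ref{stability} shows that $\Omega$ belongs to the closed set $\mathcal C(U)$. This proves (i).

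By \eqref{near} and Proposition~\ref{generic}, $|p_{\Omega^T}-p_U|\leq CT^{-1/2}$ in $B_*$. For large $T$, Proposition~\ref{stability} applies with $n=\frac13\log T$, and gives (ii) and (iii).
\end{proof}

\section{Proof of Theorem~\ref{t3}}\label{s5}

Both parts use the following fact. If $v$ solves the homogeneous heat equation in $(0,\infty)\times B_{1/3}$ with zero initial value there, then
\begin{equation}\label{interior}
\Big(\int_0^\infty\|v(t)\|_\omega^2\,dt\Big)^{1/2}\leq C\|v\|_{L^1((0,\infty)\times B_{1/3})}.
\end{equation}
To obtain it, extend $v$ by zero to $t<0$ and add the interior estimates over unit time intervals.

\subsection{Proof of (i)}

Let $f\in C_c^\infty(\omega)$ be radial and nonnegative, with integral $2\pi$. Take $z=p_*:=p_{B_1}$, so that $p_*=\log^+(1/|x|)$ outside $\omega$. Let $\phi_1=J_0(\sqrt{\lambda_1}|x|)\mathbf 1_{B_1}$ be the first Dirichlet eigenfunction of $B_1$; here $\lambda_1<6$. For $L\geq2$, set
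$$
A=\{1-L^{-4}<|x|<1\},\qquad b=\phi_1-L\mathbf 1_A,\qquad y_0=p_*+b .
$$
Note that $\|b-\phi_1\|_{L^2}\leq C/L$. Until $L$ is fixed in Step 3, all constants are independent of $L$. Put $w_*=S_{B_1}(\cdot)b$ and $Q_*=Q(B_1)$. By Theorem~\ref{t2}, $\M=\mathcal C(B_1)$. Also $J^s=0$ and $G=Q_*$ on $\M$.

\smallskip
\noindent\textbf{Step 1.} We estimate the states. Let $\eta>0$ be small, and let $\Omega$ be admissible with
\begin{equation}\label{close}
B_{1-\eta}\subset\Omega,\qquad\dist(x,\Omega^c)\leq\eta\quad\text{for all }x\in\partial B_1 .
\end{equation}
Since $N=1$, this holds whenever $\dist(\Omega,\M)\leq\eta$. Put $h=p_\Omega-p_*$ and $w=w_\Omega=S_\Omega(\cdot)(b-h)$.

The set $\Omega^c$ is a continuum containing $\partial B_2$. So Lemma~\ref{boundary}(ii) applies with $\varepsilon=0$ and $s=3\eta$, both to the source $f$ and to the source $1$. It gives $p_\Omega+R_\Omega1\leq C\eta$ for $1-\eta\leq|x|\leq1$. By the maximum principle,
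$$
\|h\|_\infty\leq C\eta,\qquad0\leq R_\Omega1-R_{B_{1-\eta}}1\leq C\eta\ \text{ in }B_1 .
$$
The operators $S_\Omega(t)-S_{B_{1-\eta}}(t)$ are symmetric and preserve positivity. Hence
$$
\int_0^\infty\|(S_\Omega(t)-S_{B_{1-\eta}}(t))b\|_{L^1}\,dt\leq\int|b|\,(R_\Omega1-R_{B_{1-\eta}}1)\leq C\eta .
$$
The same holds with $B_1$ in place of $\Omega$. Apply \eqref{interior} to $(S_\Omega-S_{B_1})b$, and \eqref{energy} to $S_\Omega h$. We conclude that
\begin{equation}\label{states}
\|w-w_*\|_{L^1((0,\infty)\times\D)}\leq C\eta,\qquad\int_0^\infty\|w-w_*\|_\omega^2\,dt\leq C\eta^2 .
\end{equation}
Finally, $h$ is harmonic in $B_{1-\eta}$. For radial $q$ vanishing outside $B_1$, the mean value property gives
\begin{equation}\label{radial}
\Big|\int hq\Big|\leq|h(0)|\,\|q\|_{L^1}+C\eta^2\|q\|_{L^\infty(B_1\setminus B_{1/2})}.
\end{equation}

\noindent\textbf{Step 2.} We expand $Q$ by duality. Let $\Lambda v=\langle v,\cdot\rangle_\omega$, an element of $H^{-1}$ supported in $\overline\omega$. Let
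$$
\varphi(t)=\int_t^\infty S_{B_1}(s-t)\Lambda w_*(s)\,ds
$$
be the decaying Dirichlet solution of $-\partial_t\varphi-\Delta\varphi=\Lambda w_*$ in $B_1$. It is radial, and $Q_*=\int\varphi(0)b$. Its equation is homogeneous for $|x|>1/4$. So $\varphi$ is smooth for $t\geq0$ and $1/2\leq|x|\leq1$, and each derivative is $O(e^{-\lambda t}\|b\|_{L^2})$ there. Let $a(t)$ be the value of $-\partial_r\varphi(t)$ on $\partial B_1$.

We check that $a(0)\geq c>0$ for large $L$. Since $a(0)$ is a bounded linear function of $b\in L^2$, it is enough to consider $b=\phi_1$. Then $(\lambda_1-\Delta)\varphi(0)=\Lambda\phi_1$. Green's formula with the modified Bessel function $I_0(\sqrt{\lambda_1}|x|)$ gives
$$
2\pi I_0(\sqrt{\lambda_1})\,a(0)=\int_\omega(J_0I_0-\lambda_1J_1I_1)(s)\,dx,\qquad s=\sqrt{\lambda_1}|x| .
$$
We have $J_0\geq1-s^2/4$, $|J_1|\leq s/2$, $0\leq I_1\leq sI_0/2$ and $s^2\leq3/8$. The integrand is thus at least $(1-7s^2/4)I_0>0$, as required.

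Put $\varphi_1=\varphi-ap_*$. On $\partial B_1$ we have $\varphi_1=\partial_r\varphi_1=0$ and $\Delta\varphi_1=-\partial_t\varphi=0$. So $\varphi_1$ vanishes there to third order. Let $\chi$ be a cutoff equal to $1$ in $B_{1-3\eta}$ and to $0$ outside $B_{1-2\eta}$, with $|\nabla^j\chi|\leq C\eta^{-j}$ for $j\leq2$. Then
$$
E=\mathbf 1_{B_1}(\partial_t+\Delta)\big((1-\chi)\varphi_1\big)
$$
is bounded by $C\eta$ and supported in $1-3\eta\leq|x|\leq1$. The function
$$
\Phi=ap_\Omega+\chi\varphi_1=\varphi+ah-(1-\chi)\varphi_1
$$
takes values in $H^1_0(\Omega)$, and satisfies $-\partial_t\Phi-\Delta\Phi=\Lambda w_*-a'h+E$ in $\Omega$. Testing this equation with $w$ gives
$$
\int_0^\infty\langle w_*,w\rangle_\omega\,dt=\int\Phi(0)(b-h)+\int_0^\infty\!\!\int(a'h-E)\,w .
$$

By \eqref{states}, replacing $w$ by $w_*$ in the last integral costs $O(\eta^2)$. Since $\int_0^\infty|w_*|\,dt\leq R_{B_1}|b|\leq C$, the integral of $Ew_*$ is also $O(\eta^2)$. Therefore
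\begin{gather*}
\int_0^\infty\langle w_*,w-w_*\rangle_\omega\,dt=-a(0)L\int_Ah+\int hq+O(\eta^2),\\
q=a(0)\phi_1-\varphi(0)+\int_0^\infty a'w_*\,dt .
\end{gather*}
The function $q$ is radial, and the two norms of $q$ in \eqref{radial} are bounded uniformly in $L$. Using \eqref{states} once more, we obtain
\begin{equation}\label{Qexp}
\Big|Q(\Omega)-Q_*+2a(0)L\int_Ah\Big|\leq C\big(\eta^2+|h(0)|\big).
\end{equation}

\noindent\textbf{Step 3.} We build competitors. For large integers $k$, let
$$
u_k(x)=\log\frac1{|x|}+\frac{\operatorname{Re}x^k}{10k},\qquad\Omega_k=\{|x|<e^{1/k},\ u_k>0\}.
$$
At $x=e^{s/k+i\theta}$ we have $ku_k=-s+\frac1{10}e^s\cos k\theta$. This is decreasing in $s\leq1$, positive at $s=-1$ and negative at $s=1$. So $\Omega_k$ is a smooth star-shaped admissible domain, and it satisfies \eqref{close} with $\eta=2/k$.

For this domain, $h=\operatorname{Re}x^k/(10k)+u_k^-$ in $B_1$, where $u_k^-=\max(-u_k,0)$. Moreover $u_k^-\geq c/k$ where $-1/100<s<0$ and $\cos k\theta\leq-1/2$. Hence, for large $k\geq L^4$,
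$$
h(0)=0,\qquad\|h\|_\omega\leq C4^{-k},\qquad\int_Ah=\int_Au_k^-\geq ck^{-2}.
$$
By \eqref{Qexp}, we can now fix $L$ so that $Q(\Omega_k)\leq Q_*-k^{-2}$ for all large $k$. Take $k=\lceil\log T\rceil$, so that $4^{-k}\leq1/T$. Then \eqref{expansion} gives, for large $T$,
\begin{equation}\label{gain}
TJ^T\leq TJ^T(\Omega_k)\leq Q_*-c(\log T)^{-2}.
\end{equation}

\noindent\textbf{Step 4.} Now take $\Omega=\Omega^T$ and $\eta=\dist(\Omega^T,\M)+1/T$. Theorem~\ref{t2}(iii) gives $\eta\leq C/\log T$, and \eqref{near} gives $|h(0)|\leq C\|h\|_\omega\leq CT^{-1/2}$. Combining \eqref{sandwich}, \eqref{Qexp}, and \eqref{radial} with $q=\mathbf 1_A$, we find
$$
TJ^T\geq Q(\Omega^T)-CT^{-1/2}\geq Q_*-C\eta^2-CT^{-1/2}.
$$
Together with \eqref{gain}, this forces $\eta\geq c/\log T$, and all four inequalities of (i) follow. \qed

\subsection{Proof of (ii)}

Take $y_0=-1$, and $z\in C_c^\infty(\D)$ with $z=-L$ in $\omega$, where $L>0$ is fixed below. Let $\mathcal F=\{f\mid0\leq f\leq\mathbf 1_{B_2\setminus B_1}\}$, a weakly compact subset of $L^2(\D)$. For $f\in\mathcal F$,
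$$
J^s(\Omega)=L^2|\omega|+2L\int_\omega p_\Omega+\|p_\Omega\|_\omega^2 .
$$
If $f>0$ for $1<|x|<2$, it follows that $\M$ is the set $\M_0$ of designs whose core lies in $B_1$. In particular $\M_0$ is compact. For every $f\in\mathcal F$, the function $G_f$ agrees on $\M_0$ with
$$
G_0(\Omega)=-2L\int_\omega R_\Omega1+Q_0(\Omega),\qquad Q_0(\Omega)=\int_0^\infty\|S_\Omega(t)1\|_\omega^2\,dt .
$$

\noindent\textbf{Step 1.} We show that discs larger than $B_1$ lower $G_0$. Let $\Omega\in\M_0$ have core $U$, let $1<r\leq2$, and put $v=R_{B_r}1-R_U1$. We claim that
\begin{equation}\label{Q0}
|Q_0(B_r)-Q_0(\Omega)|\leq C\int_\omega v .
\end{equation}
Recall that $Q_0$ is bounded. If $B_{1/3}\subset\Omega$, apply \eqref{interior} to $(S_{B_r}-S_U)1\geq0$. Its time integral is $v$, which is harmonic in $B_{1/3}$, so the mean value property gives \eqref{Q0}. Otherwise $\Omega^c\cap B_{1/2}$ contains a continuum of diameter at least $1/7$, on which $v\geq3/16$. Lemma~\ref{beurling}(ii) in $B_1$ then gives $v\geq c$ in $\omega$, and \eqref{Q0} holds again.

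Since $U\subset B_1$, we have $v\geq(r^2-1)/4$ in $\omega$. Put $m=\min_{\M_0}G_0$ and $\Omega_j=B_{1+1/j}$. By \eqref{Q0}, we can fix $L$ so large that
$$
G_0(\Omega_j)\leq m-4/j\qquad\text{for all }j\geq1 .
$$

\noindent\textbf{Step 2.} We choose the source. By \eqref{lsc} and compactness, there are $\eta_j>0$ such that
\begin{equation}\label{gap}
f\in\mathcal F,\quad\dist(\Omega,\M_0)\leq\eta_j\quad\Longrightarrow\quad G_f(\Omega)>m-1/j .
\end{equation}
Choose $T_j\uparrow\infty$ so that, for $T\geq T_j$, we have $\varepsilon(T)\leq\eta_j$ and the error $Ce^{-\lambda T}$ in \eqref{expansion} is at most $1/j$ for all $f\in\mathcal F$. Then choose a smooth $f\in\mathcal F$, positive for $1<|x|<2$, such that
$$
T_{j+1}\big(J^s(\Omega_j)-J^s\big)+|G_f(\Omega_j)-G_0(\Omega_j)|\leq1/j\qquad\text{for all }j .
$$
The left side is at most $C(1+T_{j+1})\|f\|_{L^2(\Omega_j)}$, so a sum of radial bumps with small enough coefficients will do. For $T_j\leq T\leq T_{j+1}$, \eqref{expansion} gives
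\begin{align*}
G_f(\Omega^T)&\leq T\big(J^T(\Omega_j)-J^s\big)+1/j\\
&\leq T\big(J^s(\Omega_j)-J^s\big)+G_f(\Omega_j)+2/j\leq m-1/j .
\end{align*}
By \eqref{gap}, $\dist(\Omega^T,\M)>\eta_j\geq\varepsilon(T)$. \qed

\section{Conclusions and further comments}\label{s6}

Values and shapes converge on very different scales. Using a stationary optimal shape always costs $O(1/T)$. Yet, even for radial data and an attainable target, every parabolic optimal shape can stay at distance of order $1/\log T$ from all the stationary ones. We close with some questions that are not settled here.

\smallskip
\noindent\textbf{Rough cores.} We do not expect the exponent $\alpha$ in Theorem~\ref{t2}(ii) to be optimal. For Lipschitz cores the theorem gives a negative power of $\log T$, and the best power is unknown to us. We also do not know how regular the core is for almost every target.

\smallskip
\noindent\textbf{Exceptional data.} In Theorem~\ref{t3}(ii) the source is nonnegative but vanishes in $\omega$. It remains to decide whether arbitrarily slow convergence can occur under \eqref{H} for targets outside $\mathcal Z$. For sources of variable sign, a domain can be cut along a nodal line of the state without changing the state, so even the uniqueness statement would need another form.

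\smallskip
\noindent\textbf{Higher dimension.} The expansion \eqref{expansion} uses only \eqref{energy}. The bound $C/T$ for the difference of the infima therefore holds in any dimension, for any class of open sets between $\omega$ and $\D$. The proof of Theorem~\ref{t2} is planar, since it relies on Beurling's estimate and conformal maps.

\end{document}
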